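# The likelihood ratio of Gaussian autoregressive mixtures on an arbitrary compact parameter set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olteanu and Rynkiewicz (2012) found the limit law of the likelihood ratio test statistic (LRTS) for overfitted autoregressive mixtures, assuming square-integrable density ratios and linearly independent derivatives. We remove both assumptions for Gaussian linear regimes, with any numbers $p_0<p$ of true and fitted regimes and no constraint on the weights. Below an explicit critical surface, the LRTS converges in law. For a general compact parameter set, boundary cases apart, it grows like $\iota\,(p-p_0)\log\log n$. The index $\iota$ is explicit and takes exactly the four values $0,\frac12,1,\frac32$. When $\iota=\frac32$ we also find the exact centring and the limit law. The smallest consistent penalty for the number of regimes follows.

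## 1. Introduction

Mixtures of autoregressions (Wong and Li, 2000) are the simplest regime-switching models. When too many regimes are fitted, identifiability is lost and Wilks' theorem fails. Building on Gassiat (2002) and Liu and Shao (2003), Olteanu and Rynkiewicz (2012, Theorem 2) proved that the LRTS then converges to the squared supremum of a Gaussian process.

Two of their assumptions are restrictive for Gaussian regimes. Linear independence of the first and second derivatives (their H-4) conflicts with the heat equation. Square-integrability of the density ratios (their H-2) confines the parameter set to a region that depends on the unknown truth. They showed by an example that the LRTS can diverge without H-2, but gave no rate.

Later work on Gaussian regimes avoids the second difficulty. Chen and Li (2009) and Kasahara and Shimotsu (2015) modify the statistic. Kasahara and Shimotsu (2018) and Meitz and Saikkonen (2021) test for one extra regime under restrictions on the switching probabilities. Battey, McCullagh and Xiang (2024) allow a density ratio of infinite variance, but for two known components. Divergence at rate $\log\log n$, with extreme-value limits, is known for independent observations and an *unbounded* scalar parameter (Hartigan, 1985; Bickel and Chernoff, 1993; Liu, Pasarica and Shao, 2003; Liu and Shao, 2004). We know of no published rate or limit law for autoregressive mixtures outside H-2.

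This paper supplies both. The behaviour of the LRTS is decided in the tails of $(Y_{t-1},Y_t)$, where different true regimes dominate in different directions. An extra regime may be free to choose its direction, its distance from the origin, both, or neither. This produces four rates.

Section 2 states the results, Section 3 gives examples, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2. LRTS for Gaussian autoregressive mixtures

### 2.1. The observations and the model

For $\theta=(a,b,\sigma)$ and $z=(x,y)$, put
$$\xi_\theta(z)=\frac{y-ax-b}{\sigma},\qquad g_\theta(y\mid x)=\frac{e^{-\xi_\theta(z)^2/2}}{\sqrt{2\pi}\,\sigma}.$$
We observe $Y_0,\dots,Y_n$ from the stationary Markov chain with transition density $g^0=\sum_{i\le p_0}\pi_i^0g_{\theta_i^0}$. The $\theta_i^0=(a_i,b_i,\sigma_i)$ are distinct, $\pi_i^0>0$ and $|a_i|<1$. This chain is geometrically $\beta$-mixing (Olteanu and Rynkiewicz, 2012, Proposition 1).

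Let $\mu$ denote both the law and the density of $Z_t=(Y_{t-1},Y_t)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Write $\xi_i=\xi_{\theta_i^0}$ and $l_\theta=g_\theta/g^0$.

Let $\Theta\subset\mathbb R^2\times(0,\infty)$ be compact, with the $\theta_i^0$ in its interior $\Theta^\circ$. Let $\mathcal G_p$ be the set of mixtures of $p$ densities $g_\theta$, $\theta\in\Theta$, with weights in $[0,1]$. The LRTS is $2\lambda_n$, where
$$\lambda_n=\lambda_n(p)=\sup_{g\in\mathcal G_p}\sum_{t=1}^n\log\frac g{g^0}(Z_t).$$
We put $k=p-p_0\ge0$.

### 2.2. The index of a parameter

Let $\tau^2=\max_i\sigma_i^2/(1-a_i^2)$. Let $m=b_i/(1-a_i)$ for a maximizing $i$, and put $X=(x-m)/\tau$. For a direction $d=(x,y)$, taken up to a nonzero factor, define
$$q_i(d)=\frac{(y-a_ix)^2}{2\sigma_i^2},\qquad q=\min_iq_i,\qquad H(d)=q(d)-\frac{x^2}{2\tau^2},$$
$$\Lambda(\theta)=\max_d\frac{H(d)-(y-ax)^2/\sigma^2}{q(d)+x^2/(2\tau^2)}.\tag{1}$$

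Call $\theta$ *subcritical*, *critical* or *supercritical* when $\Lambda(\theta)$ is negative, zero or positive. A direction is *locked* if several regimes attain $\min_iq_i$ there. Call $\theta$ *free* if the maximum in (1) is attained at a direction that is not locked. Let $\overline F$ be the closure of the set of free parameters.

**Assumption (G).**

1. The numbers $\sigma_i^2/(1-a_i^2)$ are distinct.
2. In each locked direction $d$, only two regimes tie, and $H(d)\ne0$.
3. No critical parameter has three maximizing directions.

Assumption (G) always holds when $p_0=1$. In general it holds for almost every true model. The first two conditions exclude proper algebraic relations. For the third, rescale $x$ so that $\tau=1$, and note that multiple maximizing directions must be locked (see A.3). A critical $(a,\sigma)$ and three directions depend on five parameters. They impose six independent equations on the pairs $(a_i,\sigma_i)$, at most two on each pair.

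Under (G), Lemma 1 below shows that $\|l_\theta\|$ is finite for subcritical $\theta$ and infinite for supercritical $\theta$.

If regimes $i,j$ tie in a locked direction $d$ with $H(d)>0$, then one of the lines $\xi_i=\pm\xi_j$ is parallel to $d$. Call it $\mathcal L_d$, and let $z_d$ minimize $\xi_i^2-X^2$ on it. A critical $\theta\notin\overline F$ is a *corner* if it has two maximizing directions $d,d'$ and $\xi_\theta(z_d)\ne\xi_\theta(z_{d'})$.

The *index* $\iota(\theta)$ is given by the following table.

| | $\theta\in\overline F$ | $\theta\notin\overline F$ |
|---|---|---|
| subcritical | $0$ | $0$ |
| critical | $3/2$ | $1$ at a corner, $1/2$ otherwise |
| supercritical | $1$ | $0$ |

For a set $S$, put $\iota(S)=\max_{\theta\in S}\iota(\theta)$.

### 2.3. Asymptotic behaviour of the LRTS

Let $\mathbb B$ be the isonormal Gaussian process on $L^2(\mu)$. Let $\mathcal D$ be the set of $L^2(\mu)$-limits of $u/\|u\|$, where $u=g/g^0-1$, $g\in\mathcal G_p$ and $\|u\|\to0$. The first result removes H-4 and does not need (G).

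***Theorem 1.*** *If every point of $\Theta$ is subcritical, then $2\lambda_n$ converges in law to $\sup_{S\in\mathcal D}\mathbb B(S)_+^2$.*

The main result removes H-2 as well.

***Theorem 2.*** *Under (G),*
$$k\,\iota(\Theta^\circ)-o_P(1)\le\frac{2\lambda_n}{\log\log n}\le k\,\iota(\Theta)+o_P(1).$$

The ratio therefore converges unless the largest index is attained only on the boundary of $\Theta$. If $\Theta^\circ$ is connected and contains a supercritical point, it also contains a critical one, so the LRTS diverges for $k\ge1$. For such sets the threshold in Theorem 1 is sharp.

To state the limit law for index $3/2$, define for $|\alpha|<1$ and $\beta\in\mathbb R$
$$\vartheta_i(\alpha,\beta)=\Big(a_i+\frac{\sigma_i\alpha}\tau,\ b_i+\sigma_i\beta-\frac{m\sigma_i\alpha}\tau,\ \sigma_i\sqrt{2-2\alpha^2}\Big).$$
Let $\mathcal C_i$ be the set of $(\alpha,\beta)$ such that $\vartheta_i(\alpha,\beta)\in\Theta$ and $|\sigma_i+(a_i-a_j)\tau\alpha|>\sigma_j$ for all $j\ne i$. These sets parametrize the free critical points of $\Theta$. Put
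$$I=\sum_{i=1}^{p_0}\iint_{\mathcal C_i}\frac{d\alpha\,d\beta}{(1-\alpha^2)^{1/2}(1+\alpha^2)^{3/4}|\beta|^{1/2}}.$$

***Theorem 3.*** *Assume (G), $k\ge1$ and $I>0$. Assume also that $I$ is unchanged when $\Theta$ is replaced by $\Theta^\circ$, as is the case for finite unions of boxes. Let*
$$T_n=\tfrac32\log\log n+2\log\log\log n+2\log\big(2^{-19/4}\pi^{-2}I\big).$$
*Then*
$$2\lambda_n-kT_n\ \Longrightarrow\ \chi^2_{4p_0-1}-2\sum_{j=1}^k\log\Gamma_j,$$
*where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$, independent of the $\chi^2$ variable. For $2\lambda_n(p)-2\lambda_n(p_0)$, the same limit holds without the $\chi^2$ term.*

### 2.4. Penalized-likelihood estimate of the number of regimes

Fix $P>p_0$. Let $\hat p$ maximize $\lambda_n(p)-\mathrm{pen}_n(p)$ over $p\le P$, where $\mathrm{pen}_n(p)=o(n)$. Put
$$\Delta_n(p)=\frac{\mathrm{pen}_n(p+1)-\mathrm{pen}_n(p)}{\log\log n}.$$

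***Corollary 1.*** *Assume (G). If $\liminf\Delta_n(p)>\iota(\Theta)/2$ for all $p$, then $\mathbb P(\hat p=p_0)\to1$. If $\limsup\Delta_n(p_0)<\iota(\Theta^\circ)/2$, then $\mathbb P(\hat p=p_0)\to0$.*

*Proof.* For $p<p_0$, compactness and the uniform ergodic theorem show that $\lambda_n(p)/n$ has a negative limit. For $p\ge p_0$, apply Theorem 2. ∎

Thus BIC is consistent on every compact set, and so is $cp\log\log n$ for $c>3/4$. The constant $3/4$ cannot be lowered. Gassiat and van Handel (2013) showed that penalties of order $\log\log n$ are minimal for *strong* consistency in location mixtures. Here they are needed even for consistency in probability.

## 3. Examples

**One true regime.** If $p_0=1$, every parameter is free, and the critical surface is $\sigma^2+2\tau^2(a-a_1)^2=2\sigma_1^2$. Theorem 1 applies to a box lying strictly below this surface, and Theorem 3 to a box that crosses it.

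**Large boxes.** For any $p_0$, a box has $I>0$ as soon as it allows $\sigma^2\ge2\max_i\sigma_i^2$. To see this, take the regime of largest variance, breaking ties by the largest $a_i$, and take $\alpha>0$ and $\beta$ small.

**All four values.** Let $p_0=2$, $\sigma_1=\sigma_2=1$, $a_1=0$ and $a_2=\frac12$.

- The index is $\frac32$ on the arc $\sigma^2+\frac83a^2=2$, $a\le0$, and on the arc $\sigma^2+\frac83(a-\frac12)^2=2$, $a\ge\frac12$.
- It is $\frac12$ on the segment $\sigma^2=2$, $0<a<\frac12$, which joins these arcs.
- For $\sigma^2>2$, it is $0$ when $0<a<\frac12$ and $1$ otherwise.

A set that leaves the subcritical region only through the segment, and stays directly above it, has index $\frac12$. If it then spreads sideways within $\{\sigma^2>2\}$, past $a=0$ or $a=\frac12$, its index becomes $1$.

**The example of Olteanu and Rynkiewicz.** Their Section 3.1 tests Gaussian white noise $g^0$ against $(1-\pi)g^0+\pi g_{(a,0,1)}$, and obtains divergence from an argument of Fukumizu (2003). Our proof gives the rate.

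***Proposition 1.*** *In this model, with $|a|\le\bar a$ and $\bar a>1/\sqrt2$, the ratio $2\lambda_n/\log\log n$ tends to $1$ in probability.*

## 4. Further generalizations?

We have not found the limit law for the indices $\frac12$ and $1$. We do not treat higher autoregressive orders or Markov switches, and Theorems 2 and 3 do not cover true models that violate (G). Since $T_n$ grows extremely slowly, Theorem 3 should not be expected to give accurate critical values at usual sample sizes.

## Appendix

The constants $c,C>0$ depend only on the true model, $\Theta$, $p$ and any fixed tolerances. "W.h.p." means with probability tending to one. Assumption (G) is in force from A.2 onwards.

### A.1. Two lemmas and the proof of Theorem 1

***Lemma 1.*** *Write the density of $Y_0$ as $f(x)=e^{-X^2/2}h(x)$. Then $h(x)\le Ce^{C|x|}$. Under (G), $|h'(x)|\le Ch(x)/(1+|x|)$.*

*Proof.* Given the past regimes, $Y_0-m$ is $\mathcal N(M,V)$, with $M$ bounded and $\min_i\sigma_i^2\le V\le\tau^2$. So $h=\mathbb E\tilde h$, where
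$$\tilde h(x)=(2\pi V)^{-1/2}\exp\{X^2/2-(x-m-M)^2/(2V)\}.$$
This gives the first claim. The second is trivial if $p_0=1$.

Otherwise, let $*$ be the regime that defines $\tau$. Let $T$ be the length of its current run, which is geometric, and put $D=|a_*|^T$. Then $cD^2\le\tau^2-V\le CD^2$ and $|M|\le CD$.

Take $|x-m|\ge1$ and put $s=|x-m|D$. We have $\tilde h\ge c$ on $\{s\le1\}$, and always $|\tilde h'|\le Ce^{-cs^2}/|x-m|$. Since $T$ is geometric, $\mathbb P(s\le2^j)\le C^j\,\mathbb P(s\le1)$. Summing over $j$ proves the second claim. ∎

The next lemma replaces H-4. The use of analyticity in place of identifiability follows Watanabe (2009). The passage from an ascending chain to a differential equation is a device of Novikov and Yakovenko (1999).

***Lemma 2.*** *Fix $P$ and $\epsilon_0>0$. There are $r,C>0$ with the following property. Let $g=\sum_{j\le P}\pi_jg_{\theta_j}\in\mathcal G_P$ and $u=g/g^0-1$. Call $j$ far if $|\theta_j-\theta_i^0|>r$ for all $i$, and put*
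$$\Phi_i=\sum_{|\theta_j-\theta_i^0|\le r}\pi_j\,g_{\theta_j}/g_{\theta_i^0}-\pi_i^0,\qquad u_0=\sum_il_{\theta_i^0}\Phi_i,$$
*so that $u=u_0+\sum_{\rm far}\pi_jl_{\theta_j}$. Then*
$$\sum_{\rm far}\pi_j\le C\mu|u|,\qquad|\Phi_i(z)|\le C\mu|u|\,e^{\epsilon_0|z|^2}\quad(z\in\mathbb C^2).$$

*Proof.* Consider $\Phi=\sum_{j=0}^Pc_je^{Q_j}$, where the $Q_j$ are quadratic polynomials vanishing at $0$. Suppose their linear coefficients are at most $\epsilon\le1$ in modulus, and their quadratic coefficients at most $\epsilon^2$. We claim that, for some $K=K(P)$,
$$|\Phi(z)-\mathsf T\Phi(z)|\le C\epsilon\,|\mathsf T\Phi|\,|z|^{K+1}e^{C\epsilon^2|z|^2}.\tag{2}$$
Here $\mathsf T\Phi$ is the Taylor polynomial of degree $K$, and $|\mathsf T\Phi|$ is the largest modulus of its coefficients.

Take first $\epsilon=1$ and restrict $\Phi$ to a line through $0$. Then $(e^Q)^{(l)}=H_l(Q',Q'')e^Q$, where $H_l$ is a polynomial, homogeneous of degree $l$ for the weights $(1,2)$. The vectors $\mathbf H_l=(H_l(x_j,y_j))_{j\le P}$ lie in a Noetherian module over the polynomial ring. Hence $\mathbf H_{K+1}=\sum_{l\le K}A_l\mathbf H_l$ for some $K$, and we may take $A_l$ homogeneous of degree $K+1-l$.

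So $\Phi^{(K+1)}=\sum_{l\le K}A_l\Phi^{(l)}$, with $|A_l|\le CT^{K+1-l}$ for $|t|\le T$ and $T\ge1$. Gronwall's lemma, applied to $(T^{-l}\Phi^{(l)})_{l\le K}$, gives $|\Phi^{(K+1)}(t)|\le Ce^{Ct^2}|\mathsf T\Phi|$. This proves (2) for $\epsilon=1$. The general case follows by applying it to $\Phi(\cdot/\epsilon)$.

For small $r$, (2) gives $|\Phi_i|\le C|\mathsf T\Phi_i|e^{\epsilon_0|z|^2}$. It remains to bound $S=\sum_i|\mathsf T\Phi_i|+\sum_{\rm far}\pi_j$ by $C\mu|u|$.

Suppose that $\mu|u|/S\to0$ along a sequence. We may assume that every $\theta_j$ converges. Group the terms by the limit $\vartheta$ of their parameter, so that $g-g^0=\sum_\vartheta g_\vartheta\Psi_\vartheta$, and let $S'=\sum_\vartheta|\mathsf T\Psi_\vartheta|$. If $\vartheta$ is not a true parameter, its group has only nonnegative weights, and their sum is at most $C\Psi_\vartheta(0)$. Therefore $S\le CS'$.

By (2), along a subsequence the functions $\Psi_\vartheta/S'$ converge to polynomials $P_\vartheta$, not all zero. Fatou's lemma gives $\sum_\vartheta g_\vartheta P_\vartheta=0$. This is impossible, because exponentials of polynomials with nonconstant differences are linearly independent over the polynomials. ∎

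If $\Phi$ is entire and $|\Phi|\le e^{\epsilon_0|z|^2}$, Cauchy's estimate bounds its homogeneous part of degree $j$ by $2^{-j}e^{4\epsilon_0|z|^2}$. Truncating the series gives:

**(E)** These functions have $\varepsilon$-entropy $O(\log^3(1/\varepsilon))$ for the norm $\sup_{\mathbb R^2}|\Phi|e^{-4\epsilon_0|z|^2}$.

*Proof of Theorem 1.* By Lemma 1 and compactness, $|l_\theta|^2\mu\le Ce^{-c|z|^2}$ on a complex neighbourhood of $\Theta$. So $\theta\mapsto l_\theta\in L^2(\mu)$ is analytic, and $l_\theta$ and $\nabla l_\theta$ have an envelope in some $L^{2+\epsilon}(\mu)$. By Lemma 2 and (E), the scores $u/\|u\|$ have bracketing entropy $O(\log^3(1/\varepsilon))$ in $L^{2+\epsilon}(\mu)$. Under geometric mixing, this norm dominates the norm $\|\cdot\|_{2,\beta}$ of Doukhan, Massart and Rio (1995).

Theorem 1 of Olteanu and Rynkiewicz (2012) applies to a Glivenko–Cantelli model whose scores have a finite bracketing entropy integral for $\|\cdot\|_{2,\beta}$. It gives
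$$2\lambda_n=\sup_{S\in\mathcal D}\Big(n^{-1/2}\sum_tS(Z_t)\Big)_+^2+o_P(1).$$
Its lower bound requires each $S\in\mathcal D$ to be approximable at every small value of $\|u\|$. This holds here. The parameters satisfying $\mu(uS)>(1-\varepsilon)\|u\|$ form a semianalytic set whose closure contains a parameter of $g^0$, and the curve selection lemma gives an arc in this set leading to it.

Finally, the scores form a Donsker class of martingale differences, so the limit process is $\mathbb B$. ∎

### A.2. Localization

Put $R=\sqrt{\log n}$ and $L=(\log R)^2$, so that $\log\log n=2\log R$. Let
$$N_i=\tfrac12(X^2+\xi_i^2),\qquad N=\min_iN_i,\qquad A=\{N\le R^2+L\}.$$
Lemma 1 gives $\log\mu=-N+O(\log(2+|z|))$. Hence $n\mu(A^c)\le e^{-L/2}$, and w.h.p. every $Z_t$ lies in $A$. Write
$$\Pi\psi(x)=\int\psi(x,y)g^0(y\mid x)\,dy,\qquad \mathbb M(\psi)=\sum_t\{\psi(Z_t)-\Pi\psi(Y_{t-1})\},$$
and $|\psi|_n=\sqrt n\|\psi\|+\|\psi\|_\infty$.

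***Lemma 3.*** *(i) Let $\psi$ be a function of $x$ with $|\psi|\le n^{-1/4}$ and $n\mu|\psi|\le n^{1/100}$. Outside an event of probability $\exp(-n^c)$,*
$$\Big|\sum_t\psi(Y_{t-1})-n\mu\psi\Big|\le n^{-1/10}.$$
*(ii) Consider a class of functions with $|\psi|_n\le L^3$ and $\Pi|\psi|\le Cn^{-1/3}$, whose $\varepsilon$-entropy for $|\cdot|_n$ is at most $C\log^3(R/\varepsilon)$ for $\varepsilon\le1$. W.h.p., throughout the class,*
$$|\mathbb M(\psi)|\le CL^{3/2}(|\psi|_n+R^{-1}).$$

*Proof.* (i) Use Berbee's coupling with blocks of length $n^{1/100}$. The block sums are at most $n^{-0.24}$, and their variances add up to at most $n^{-0.23}$. Apply Bernstein's inequality.

(ii) Chain along nets of mesh $2^{-j}/R$, down to mesh $n^{-2}$. By (i), w.h.p. every root and every link $\psi$ has predictable variation at most $|\psi|_n^2+n^{-1/10}$. On that event, Freedman's inequality bounds the probability of $|\mathbb M(\psi)|>x(|\psi|_n+n^{-1/20})$ by $2e^{-cx}$, for $x\ge1$. Take $x=C\log^3(2^jR^2)$ at level $j$ and sum. ∎

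A *component* is a function $v=\pi l_\theta$ with $\theta\in\Theta$. Write $\pi=e^{-\gamma}/\sqrt n$ and
$$W_i=-2\gamma-\xi_\theta^2+\tfrac12(\xi_i^2-X^2),\qquad W=\min_iW_i,\qquad E=\{z\in A:W(z)\ge-3L\}.$$
On $A$ we have $\log(n\mu(z)v(z)^2)=W(z)+O(\log R)$. Hence $|v1_{A\setminus E}|_n\le e^{-L/2}$.

Call $v$ *admissible* if $n\mu(1_A\min(v,v^2))\le CL^4$. The logarithm of the integrand is $CR$-Lipschitz, so $n\mu(z)\min(v,v^2)\le R^3$ on $A$. Also $n\mu(z)\ge e^{-L}R^{-C}$ there. Admissible components therefore satisfy
$$W\le2L\quad\text{and}\quad v\le e^{2L}\quad\text{on }A.\tag{3}$$

Put $\ell(u)=\sum_t\log(1+u(Z_t))$, $\chi_u=1_A\log(1+u)$ and
$$\mathcal U_n=\{u=g/g^0-1:\ g\in\mathcal G_{p+p_0},\ n\mu\min(|u|,u^2)\le L^4\}.$$
On $\mathcal U_n$ we have $\mu|u|\le2L^2/\sqrt n$. Apply Lemma 2 with $\epsilon_0$ so small that $e^{4\epsilon_0|z|^2}$ lies in $L^4(\mu)$ and is at most $n^{1/20}$ on $A$. Then:

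- $|u_0|\le n^{-2/5}$ on $A$.
- Each far component $v_j$ is admissible, since $v_j\le|u|+|u_0|$.
- No $\Phi_i$ equals $-\pi_i^0$. So a mixture in $\mathcal G_p$ has at most $k$ far components.

Moreover, on $A$,
$$|\chi_u-\chi_{u'}|\le2|u_0-u_0'|+2\sum_j|\log(1+v_j)-\log(1+v_j')|.\tag{4}$$
By (3), $|\chi_u|_n\le CL^2$. By (4), (E) and a grid in $(\gamma,\theta)$, Lemma 3(ii) applies to the $\chi_u$ and to their differences.

Since $\Pi u=0$, we have $n\mu|\Pi\chi_u|\le n\mu|u-\chi_u|\le CL^4$. Lemma 3(i) on an $n^{-2}$-net then gives, uniformly on $\mathcal U_n$,
$$\ell(u)=\mathbb M(\chi_u)+n\mu\chi_u+o_P(1).\tag{5}$$

If $n\mu\min(|u|,u^2)=L^4$, then $n\mu\chi_u\le-cL^4$, while $\mathbb M(\chi_u)\le CL^{7/2}$. So w.h.p. $\ell(u)<0$ for all such $u$. By concavity, $\ell(tu)\ge t\ell(u)$ for $0\le t\le1$. It follows that w.h.p. the supremum defining $\lambda_n$ can be restricted to $\mathcal U_n$.

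***Lemma 4.*** *Suppose that a subset of $\mathcal U_n$ splits into $R^{r+o(1)}$ classes, in each of which $|\chi_u-\chi_{u'}|_n\le L^{-2}$. Then $\sup\ell\le(r+o_P(1))\log R$ on this subset.*

*Proof.* Refine the classes by the integer part of $n\mu\chi_u$, which takes $O(L^4)$ values. By (5) and Lemma 3, w.h.p. $\ell$ varies by at most $2$ in each class. Since $\mathbb Ee^{\ell(u)}=1$, Markov's inequality and a union bound over representatives finish the proof. ∎

### A.3. Counting the components

**Coordinates attached to regime $i$.** Use $(X,\xi_i)$ as coordinates in the plane, and put
$$\alpha=\frac{\tau(a-a_i)}{\sigma_i},\quad\beta=\frac{b-b_i+(a-a_i)m}{\sigma_i},\quad s=\frac\sigma{\sigma_i},\quad\delta=2-s^2-2\alpha^2.$$
Then $\xi_\theta=(\xi_i-\alpha X-\beta)/s$. After a rotation to coordinates $(t_1,t_2)$,
$$W_i=\phi(t_1)-\kappa_2(t_2-c_2)^2,\qquad\phi(t)=-\kappa_1t^2+2c_1t-2\gamma+O(1).\tag{6}$$
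Here $c_1,c_2$ are bounded, $\kappa_2\ge\max(\kappa_1,\frac12)$ and $4\kappa_1\kappa_2=\delta/s^2$. Also $\kappa_1\ge-\frac12+c$, because $W_i-N_i=-2\gamma-\xi_\theta^2-X^2$. Call $\{t_2=0\}$ the *axis*. When $\delta=0$, the axis is spanned by $e=(\alpha,1)$.

The quotient in (1) increases with $q$. It is therefore the minimum over $i$ of the Rayleigh quotients obtained by replacing $q$ with $q_i$. So $\theta$ is free exactly when, for some $i$, $q_i$ is the strict minimum in the direction of the axis. In that case $\Lambda=-2\kappa_1$, and if $\Lambda\ge0$ the axis is the only maximizing direction.

We need three facts about a critical point $\theta^*$.

**(a)** If $\theta^*\in\overline F$, it is a limit of free critical points. Indeed $\delta=0$ for some $i$, and $e$ is a limit of directions in which $q_i$ is the strict minimum. It suffices to vary $\alpha$ while keeping $\delta=0$.

**(b)** For $\theta$ near $\theta^*$, we have $W\le-2\gamma-c|z|^2+C$ outside thin cones around the maximizing directions of $\theta^*$.

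**(c)** Let $\theta^*\notin\overline F$, and let $d$ be a maximizing direction. Then $d$ is locked and $H(d)>0$. For $\theta$ near $\theta^*$ and $|z|\ge C$ in the cone around $d$, the function $W$ decreases as $z$ moves perpendicularly away from $\mathcal L_d$.

To prove (c), note that each of the two tied regimes dominates on one side of $d$. On that side, the quadratic part of $W$ at $\theta^*$ has a nonpositive transverse derivative. If this derivative vanished, we would have $\delta=0$ for that regime, and varying $\alpha$ would give free points converging to $\theta^*$.

***Lemma 5.*** *The admissible components split into $R^{\iota(\Theta)}L^C$ classes, in each of which the functions $1_A\log(1+v)$ are within $CL^{-3}$ of one another for $|\cdot|_n$.*

*Proof.* Call two components *similar* if $|W-W'|\le CL^2$ on $E\cup E'$. It suffices to find classes of pairwise similar components. In such a class, $\log(v/v')$ is a quadratic polynomial, bounded by $CL^2$ on the union of all the sets $E$. Quadratic polynomials form a space of dimension six. So the class splits into $L^C$ parts in which $|\log(v/v')|\le L^{-5}$ on that union. There the functions $\log(1+v)$ differ by at most $CL^{-5}\min(v,1)$, and the rest of $A$ contributes $O(e^{-L/2})$.

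Components with $E=\emptyset$ form one class. To each of the others we attach a label, so that equal labels imply similarity. By compactness, it is enough to count the labels for $\theta$ near a given $\theta^*\in\Theta$. If $\theta^*$ is subcritical, then $E$ lies in a disc of radius $C\sqrt L$ on which $|W|\le CL$, and one label suffices. We now assume $\Lambda(\theta^*)\ge0$.

*A rule for intervals.* Let $\phi(t)=-\kappa t^2+2c_0t+\text{const}$ be at most $CL^2$ on a given segment of length $O(R)$, with slope $O(R)$. Then $\{\phi\ge-CL^2\}$ is covered by at most two intervals on which $|\phi|\le C'L^2$. They are of two kinds.

- An *end interval* starts at an end of the segment and has a dyadic length of at least $1/R$. There are $O(\log R)$ choices.
- A *peak interval* surrounds an interior maximum $t^*=c_0/\kappa$, with $\kappa\ge R^{-2}$ and $|\phi(t^*)|\le CL^2$. Its length is of order $L\kappa^{-1/2}$. It is determined by the dyadic size of $\kappa$ and by $t^*$ rounded at scale $\kappa^{-1/2}$. For each dyadic size, the number of positions is of order $1+\sup\sqrt{c_0t^*}$.

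Let $\mathcal L$ be the union of the lines $\xi_i=\pm\xi_j$ ($i\ne j$) and $X=0$. Let $D_i=\{N_i=N\}$, $\bar R=\sqrt{2R^2+2L}$, and let $C_1$ be a large constant.

*Case I: some $z_0\in E\cap D_i$ is at distance at least $C_1L$ from $\mathcal L$.*

We use (6). Moving $t_2$ one unit towards $0$ keeps $z_0$ in $A\cap D_i$ and raises $W$ by at least $|t_2|-C$. By (3), $|t_2(z_0)|\le6L$. So the projection $(t_0,0)$ of $z_0$ lies in $D_i$, at distance at least $L$ from $\mathcal L$.

On the axis, the functions $\xi_j\pm\xi_i$ are linear up to a bounded constant. Hence all points of the axis with $|t|\ge|t_0|/2$ lie in $D_i$, and $\theta$ is free. Thus $\phi\le3L$ for $|t_0|/2\le|t|\le\bar R$, while $\phi(t_0)\ge-3L$. Whether $\phi$ is convex or concave, it follows that $\phi\le CL$ on $[-\bar R,\bar R]$.

Everywhere $W\le W_i$. For $z\in A$ with $\pm t_1>\bar R$, the identity $W=W_i-N_i+N$ gives
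$$W\le\phi(\pm\bar R)-cR(|t_1|-\bar R)-\kappa_2(t_2-c_2)^2.$$
Therefore every point of $E$ satisfies
$$|t_2|\le CL,\qquad\operatorname{dist}\big(t_1,\{|t|\le\bar R:\phi(t)\ge-3L\}\big)\le CL/R.\tag{7}$$

The label consists of $i$, the angle of the axis rounded at scale $1/R$, and the intervals for $\phi$. Suppose two components share it. At a point of $E\cup E'$, their $t_2$-coordinates are $O(L)$ and their $t_1$-coordinates differ by $O(L/R)$. So $W_i$ and $W_i'$ are both $O(L^2)$ there. Since $W-W'=W_i-W_i'$, the components are similar.

Case I thus needs $RL^C$ labels without a peak interval, and $R^{3/2}L^C$ labels with one.

*Case II: $E$ lies within $C_1L$ of $\mathcal L$.*

Cover this neighbourhood of $\mathcal L$ by a central square of side $O(L)$ and finitely many half-strips of width $O(L)$. Take the square so large that each half-strip meets only those lines of $\mathcal L$ that are parallel to it. These lines and the two sides of the half-strip are its *edges*. Between consecutive edges, $W$ is a single quadratic polynomial.

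Cut each half-strip at its last cross-section contained in $A$. Beyond the cut, the part of $A$ between consecutive edges has diameter $O(L)$. It lies within $O(L^2/R)$ of the quadrilateral spanned by its four vertices. Call it a *cap*.

Along an edge with unit direction $d=(x,y)$,
$$W=-\kappa_dt^2+2c_0t-2\gamma+O(L^2),\qquad\kappa_d=\frac{(y-ax)^2}{\sigma^2}-H(d),\qquad|c_0|\le CL,$$
where the $O(L^2)$ term does not depend on $t$. Across the strip, $W$ is within $O(L^2)$ of its linear interpolation between consecutive edges. So every point of $E$ in the cut half-strip lies over one of the intervals that the rule assigns to the edges.

Such an interval $J$ satisfies $|\kappa_d||J|^2\le CL^2$. Consider the rectangles between consecutive edges over these intervals, the caps, and the central square. On each of them, $W$ is within $O(L^2)$ of a convex combination of its values at the vertices, with weights that do not depend on the component.

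The label consists of the intervals and the dyadic size of $3L-W\in[L,CR^2]$ at every vertex. For equal labels, $W\ge-3L$ at a point forces $|W'|\le CL^2$ there. So the components are similar.

Only the positions of the peaks cost more than $L^C$. A peak satisfies
$$\kappa_dt^{*2}=c_0t^*=2\gamma+O(L^2).\tag{8}$$
So one peak in the direction $\pm d$ leaves $O(L)$ choices for every other peak in that direction. Each direction therefore costs at most $R^{1/2}L^C$.

*The count for supercritical $\theta^*$.* Here (3) forces $\gamma\ge cR^2$. Relation (8), which also holds in Case I, then excludes peaks. Case I occurs near $\theta^*$ only if $\theta^*\in\overline F$. The count is $RL^C$ if $\theta^*\in\overline F$, and $L^C$ otherwise.

*The count for critical $\theta^*$.* By (b), only the maximizing directions matter in Case II, and by (G) there are at most two. So Case II needs at most $RL^C$ labels, and at most $R^{1/2}L^C$ if there is one direction. Case I again requires $\theta^*\in\overline F$.

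It remains to treat $\theta^*\notin\overline F$ with two directions $d,d'$ when $\theta^*$ is not a corner. By (c), only the edges lying on $\mathcal L_d$ and $\mathcal L_{d'}$ are needed. Let $c_d$ be the coefficient $c_0$ on $\mathcal L_d$. Near $\theta^*$, the triple $(\kappa_d,\kappa_{d'},b)$ is a coordinate system. Differentiating $W$ at $z_d$ gives
$$c_d=\pm\sqrt{H(d)}\;\xi_{(a^*,b,\sigma^*)}(z_d)+O(|\kappa_d|+|\kappa_{d'}|).\tag{9}$$
So $c_{d'}=\varrho c_d+O(|\kappa_d|+|\kappa_{d'}|)$ for a constant $\varrho\ne0$.

Suppose there are peaks at $t$ and $t'$. Then $c_{d'}/c_d=\varrho+O(1/|t|+1/|t'|)$. If $c_{d'}t'\le L^4$, the second peak has $L^C$ positions. Otherwise (8) gives $\kappa_d\asymp\kappa_{d'}$ and $t'=t/\varrho+O(\kappa_{d'}^{-1/2})$. In both cases the count is $R^{1/2}L^C$. ∎

### A.4. Proof of Theorem 2 and Proposition 1

By (E), the functions $u_01_A$ split into $\exp(C\log^3L)=R^{o(1)}$ classes of diameter $L^{-3}$. There are at most $k$ far components. So (4) and Lemmas 4 and 5 give the upper bound.

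For the lower bound we use a truncated second moment argument, as in sparse detection (Ingster, 1997). Let $K(v)=(1+v)\log(1+v)-v$.

***Lemma 6.*** *Let $J\in\{1,2\}$, $0<\epsilon<1/3$, and $M=R^{r+o(1)}$ with $r>0$. Let $A_{l,j}$, for $l\le J$ and $j\le M$, be disjoint subsets of $A$. Suppose that for each $\mathbf j\in\{1,\dots,M\}^J$ there is a component $v_{\mathbf j}$ with $\gamma\ge L$ and $E\subset\bigcup_lA_{l,j_l}$. Suppose also that $v_{\mathbf j,l}=v_{\mathbf j}1_{A_{l,j_l}}$ satisfies, uniformly,*
$$n\mu K(v_{\mathbf j,l})=(1-\epsilon)\log M+o(1).$$
*Then w.h.p. $\lambda_n\ge kJ(1-3\epsilon)\log M$.*

*Proof.* We may assume $k\ge1$. Each $v=v_{\mathbf j}$ is admissible, with $n\mu(1_A\min(v,v^2))=O(\log R)$ and $n\pi^2\le e^{-2L}$.

*Two tail bounds.* For large $|z|$, the logarithm of $n\mu(z)v(z)=n\pi g_\theta f$ decreases radially at rate at least $c|z|$. This density is at most $R^C$ on $\{N=R^2\}$. Hence
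$$n\mu(v1_{A^c})\le e^{-cL}.\tag{10}$$
Next, $\{v>1\}\subset\{|z|\ge cR\}$, and $\log v$ is $CR$-Lipschitz on $A$. Shift $A\cap\{v>x\}$ radially inwards by $c(\log x)/R$. The image lies in $A\cap\{v>1\}$, and the density is multiplied by at least $x^{c'}$. So $\mu(v1_{A\cap\{v>x\}})\le Cx^{-c'}\mu(v1_{A\cap\{v>1\}})$, and
$$n\mu\big(1_A(1+v)\log^2(1+v)\big)=O(\log R).\tag{11}$$

*Change of measure.* For $w\ge0$, put
$$\mathcal E(w)=\prod_t\frac{1+w(Z_t)}{1+\Pi w(Y_{t-1})}.$$
This variable has mean one. For functions with disjoint supports, the product of the corresponding variables has mean at most one, by successive conditioning.

Let $\mathbb Q$ have density $\mathcal E(\sum_lv_{\mathbf j,l})=(1+o(1))\prod_l\mathcal E(v_{\mathbf j,l})$. Apply Lemma 3(i) to $\Pi K(w)$, $\Pi((1+w)\log^2(1+w))$ and $\Pi w^2$, for each $w=v_{\mathbf j,l}$.

The exceptional event also has $\mathbb Q$-probability $o(1)$. To see this, stop just before $\sum_t\sum_l\Pi v_{\mathbf j,l}^2$ exceeds $e^{4L}$. Stopping early implies the exceptional event, so that event is determined at the stopping time. The stopped density has second moment at most $\exp(e^{4L})=\exp(n^{o(1)})$, and the Cauchy–Schwarz inequality applies.

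So, under $\mathbb Q$ and w.h.p., $\log\mathcal E(v_{\mathbf j,l})$ has compensator $(1-\epsilon)\log M+o(1)$. By (11), its predictable variation is $O(\log R)$. Hence the variable
$$F_{\mathbf j}=\prod_l\mathcal E(v_{\mathbf j,l})\,1\{M^{1-2\epsilon}\le\mathcal E(v_{\mathbf j,l})\le M^{1-\epsilon/2}\}$$
satisfies $\mathbb EF_{\mathbf j}\to1$, uniformly in $\mathbf j$.

*Second moment.* If $\mathbf j$ and $\mathbf j'$ agree in exactly $l$ coordinates, then $\mathbb EF_{\mathbf j}F_{\mathbf j'}\le M^{l(1-\epsilon/2)}$. Split $\{1,\dots,M\}$ into $k$ nearly equal blocks. Within a block, the average of the $F_{\mathbf j}$ has mean $1+o(1)$ and second moment at most $1+o(1)$. So w.h.p. each block contains a $\mathbf j$ with $F_{\mathbf j}>0$.

*Back to the likelihood.* Choose one $\mathbf j$ from each block, and take $g=(1-\sum\pi_{\mathbf j})g^0+\sum\pi_{\mathbf j}g_{\theta_{\mathbf j}}\in\mathcal G_p$. Write $1_A\sum v_{\mathbf j}=w+w'$, where $w=\sum v_{\mathbf j,l}$. Then $n\mu w'^2\le e^{-L}$, and on $A$
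$$\log(1+u)\ge\log\big(1-\textstyle\sum\pi_{\mathbf j}\big)+\log(1+w)+w'-w'\min(w,1)-w'^2.$$
Apply Chebyshev's inequality to $\mathbb M(w')$. Apply Markov's inequality to the sums of the last two terms, and, using (10), to $\sum_t\Pi(v_{\mathbf j}1_{A^c})$. A union bound over the $R^C$ possible choices gives, simultaneously for all of them,
$$\ell(u)\ge\sum_{\mathbf j,l}\log\mathcal E(v_{\mathbf j,l})-o_P(1).$$
The lemma follows. ∎

Now let $\theta^*\in\Theta^\circ$ have positive index. In the first three constructions below, we choose $\pi$ so that $n\mu(1_AK(v))=J(1-\epsilon)\log M$. Then (3) holds.

*A supercritical point of $\overline F$.* We may assume that $\theta^*$ is free, for regime $i$. The tangent of twice the angle of the axis is $\pm2\alpha/(s^2+\alpha^2-1)$, which is not locally constant in $\alpha$. Varying $a$ alone, choose $M=\lfloor R/L^2\rfloor$ parameters near $\theta^*$ whose axes make mutual angles of at least $cL^2/R$.

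By (3), $\gamma\ge cR^2$ and $\phi(\pm\bar R)\le3L$. Since $\phi$ is convex, the derivation of (7) applies. So $E\subset A\cap\{|t_2|\le CL,\ |z|\ge cR\}$, and these sets are disjoint. Lemma 6 with $J=1$ gives the lower bound for index $1$.

*A critical point outside $\overline F$.* If there are two maximizing directions, move slightly along $\{\kappa_d=0,\ \kappa_{d'}>0\}$, so that only $d$ remains. Change $b$ slightly so that $c_d\ne0$.

Take $M=\lfloor\sqrt R/L^3\rfloor$ consecutive points $t_j$, spaced $L^2\sqrt R$ apart, near $\varsigma R/c_d$. Here $\varsigma>0$ is a small constant. Adjust $\sigma$ by $O(1/R)$ so that $c_d/\kappa_d=t_j$. Then (3) gives $\gamma\ge cR$. By (b) and (c), $E$ lies in the part of the cone where $|t-t_j|\le L\sqrt R$. Lemma 6 with $J=1$ gives the lower bound for index $\frac12$.

*A corner.* By (9), at $(a^*,\sigma^*)$ the ratio $c_d/c_{d'}$ is a nonconstant fractional linear function of $b$. Change $b$ slightly so that $c_dc_{d'}\ne0$. Choose points and sets as in the preceding construction on both lines, with the same $\varsigma$.

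Given a pair of points $(t,t')$, solve $c_dt=c_{d'}t'$ for $b$, with $c_d,c_{d'}$ evaluated at $(a^*,b,\sigma^*)$. Then set $\kappa_d=c_d/t$ and $\kappa_{d'}=c_{d'}/t'+\zeta$, where $|\zeta|\le L/R^2$. The two peaks lie at $t+O(L)$ and $t'+O(L)$, and $E$ lies in the two corresponding sets.

As $\zeta$ crosses its range, the difference between the heights of the peaks passes from below $-cL$ to above $cL$. The logarithm of $n\mu K(v_{\mathbf j,l})$ equals the corresponding height up to $O(\log R)$. By continuity, some $\zeta$ makes the two masses equal. Lemma 6 with $J=2$ gives the lower bound for index $1$.

*A critical point of $\overline F$.* Take small boxes in $\Theta$ around $\theta^*$ and around the true parameters. By (a), their union has $I>0$. Theorem 3, whose proof does not use the present lower bounds, gives the lower bound for index $\frac32$. This proves Theorem 2. ∎

In Proposition 1 we have $\beta=0$, so $c_1=0$ in (6). Both cases in the proof of Lemma 5 then need at most $RL^C$ labels, and the upper bound did not use the interior of $\Theta$. The first construction above varies only $a$, so it gives the matching lower bound. ∎

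### A.5. Proof of Theorem 3

A quantity is *negligible* if it is $O(e^{-cL^2})$. Put $\eta=R^{-1/100}$.

**Step 1: regular parameters.** Suppose $\delta>0$ for regime $i$. In the coordinates $(X,\xi_i)$, the function $e^{W_i}$ is proportional to a Gaussian density $G_\theta$. The Sherman–Morrison formula gives its mean and covariance:
$$z_\theta=\rho e,\qquad\Sigma_\theta=\operatorname{diag}(1,-1)+\omega^2ee^{T},\qquad\text{where }\ \omega^2=2/\delta,\quad\rho=\beta\omega^2.$$
Call $\theta$ *regular* if, for some $i$, we have $\delta>0$ and
$$|\beta|\ge\eta,\quad|\rho|\ge\eta R,\quad N_i(z_\theta)\le(1-\eta)R^2,\quad z_\theta\in D_i,\quad\operatorname{dist}(z_\theta,\mathcal L)\ge\eta^2R.$$
Then $c\sqrt{\eta R}\le\omega\le C\sqrt{R/\eta}$. Let $B_\theta$ be the Mahalanobis ball of radius $L$ for $G_\theta$. It lies in $A\cap D_i$ and has diameter at most $R^{3/5}$.

Put $S_\theta=l_\theta/\|l_\theta\|$. The density $S_\theta^2\mu$ is proportional to $G_\theta\,h\,l_{\theta_i^0}$. By Lemma 1,
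$$S_\theta^2\mu=(1+o(1))G_\theta\ \text{ on }B_\theta,\qquad S_\theta^2\mu\le(R+|z|)^CG_\theta\ \text{ everywhere}.\tag{12}$$
Also $\|l_\theta\|^2\ge R^{-C}e^{\beta\rho/2}$, and $n\mu(z)\ge e^{\eta R^2/2}$ on $B_\theta$. Consequently $1/\|l_\theta\|$, $\|S_\theta1_{B_\theta^c}\|$ and $n^{-1/2}\|S_\theta1_A\|_\infty$ are negligible. These estimates remain valid if $\eta$ is halved and $\Theta$ is slightly enlarged.

**Step 2: discarding the other mixtures.** Case II, and Case I without a peak, need at most $RL^C$ labels. In Case I with a peak, $\delta>0$, $z_\theta=(t^*,c_2)$ and $\kappa_1t^{*2}\le C\beta\rho$. Regularity can then fail in three ways.

- If $|\beta|<\eta$ or $|\rho|<\eta R$, there are $O(\sqrt{\eta R})$ positions.
- If $N_i(z_\theta)>(1-\eta)R^2$, then $\bar R-|t^*|\le C\eta R$ and $\kappa_1\le C/R$. There are $O(\eta\sqrt R)$ positions.
- Otherwise the axis is within an angle $O(\eta)$ of a line of $\mathcal L$. There are $O(\eta R)$ angles.

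So the irregular components need at most $R^{3/2}\eta^{1/2}L^C$ labels.

A regular component with $E\ne\emptyset$ falls under Case I, with $z_0=z_\theta$. If two such centres are within $R^{2/3}$ of each other, the two angles differ by $O(R^{-1/3}/\eta)$. This leaves at most $R^{11/4}$ pairs of labels.

Call a mixture in $\mathcal G_p$ with $u\in\mathcal U_n$ *good* if it has $k$ far components, all regular, with centres more than $R^{2/3}$ apart. By Lemma 4, w.h.p. all other mixtures satisfy
$$\ell(u)\le(3k/2-c)\log R.\tag{13}$$

**Step 3: Gaussian approximation.** A good mixture has exactly one component near each $\theta_i^0$. By Lemma 2, its weight and parameter are within $CL^2/\sqrt n$ of the true ones. Let
$$\mathcal T=\Big\{\sum_i\big(x_il_{\theta_i^0}+y_i\cdot\nabla l_{\theta_i^0}\big):\ y_i\in\mathbb R^3,\ \sum_ix_i=0\Big\}.$$
This space has dimension $4p_0-1$. By Step 1 and Taylor's formula,
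$$\sqrt n\,u=w+\sum_{j\le k}h_jS_{\theta_j}+\text{remainder},\qquad w\in\mathcal T,\quad\|w\|\le CL^2,\quad0\le h_j\le CL^2.$$
The remainder is at most a negligible multiple of $e^{4\epsilon_0|z|^2}$. The inner products between distinct terms are negligible, and so is $\|u1_A\|_\infty$. Put $\mathbb G(S)=n^{-1/2}\mathbb M(1_AS)$. Then (5) and Lemma 3(ii) give, uniformly,
$$\ell(u)=\mathbb G(w)-\tfrac12\|w\|^2+\sum_j\big\{h_j\mathbb G(S_{\theta_j})-\tfrac12h_j^2\big\}+o_P(1).\tag{14}$$
Conversely, every choice of $\|w\|\le L$, $0<h_j\le L$ and separated regular $\theta_j\in\Theta$ arises from a good mixture.

We replace $\mathbb G$ by $\mathbb B$ using Yurinskii's coupling method. We have $|\nabla_\theta\log S_\theta|\le C(R^2+|z|^2)$. So Lemma 3(ii) and Dudley's bound reduce both processes to a grid of $R^C$ regular parameters and a basis of $\mathcal T$, with error $O_P(R^{-1/2})$.

On this finite set, $\mathbb G$ is the final value of a vector martingale $(\mathbb G_t)$. Let $V_t$ be the conditional covariances of its increments, and let $\Sigma$ be the Gram matrix. By Step 1 and Lemma 3(i), there is a negligible $\epsilon_n$ that bounds the increments and, w.h.p., the norm of $\sum_tV_t-\Sigma$.

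Let $\Sigma'=\Sigma+\epsilon_n\mathrm{Id}$, and stop just before $\sum_{s\le t}V_s\preceq\Sigma'$ fails. Let $\mathbf N$ be an independent standard normal vector. For smooth $F$, telescope the expectations
$$\mathbb EF\Big(\mathbb G_t+\big(\Sigma'-\textstyle\sum_{s\le t}V_s\big)^{1/2}\mathbf N\Big).$$
The terms of first and second order cancel, so the total change is at most $C\|F'''\|_\infty\epsilon_n\operatorname{tr}\Sigma'$. For indicators smoothed at scale $1/R$, we have $\|F'''\|_\infty\le R^C$. Strassen's theorem then gives a coupling with error $O_P(1/R)$. Thus (14) holds with $\mathbb B$ in place of $\mathbb G$.

Since $\sup_\theta\mathbb B(S_\theta)=O_P(\sqrt{\log R})$, we may maximize freely over $w$ and the $h_j$. This gives
$$2\sup_{\rm good}\ell=\big\|\mathbb B|_{\mathcal T}\big\|^2+\sup\sum_{j\le k}\mathbb B(S_{\theta_j})_+^2+o_P(1),\tag{15}$$
where the last supremum is over separated regular parameters. The same argument with $k=0$ gives $2\lambda_n(p_0)=\|\mathbb B|_{\mathcal T}\|^2+o_P(1)$.

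**Step 4: the metric.** We have $\|dS_\theta\|^2=\frac14\operatorname{Var}(d\log G_\theta)$, the variance being taken under $S_\theta^2\mu$. Since $d\log G_\theta$ is a quadratic polynomial, (12) shows that this is asymptotic to one quarter of the Fisher metric of $G_\theta$.

Use the frame $(X-\alpha\xi_i,\ \xi_i/\omega)$, frozen at the base point. In it, $\Sigma_\theta=\operatorname{diag}(1-\alpha^2,1)+o(1)$, and
$$dz_\theta=(\rho\,d\alpha,\ d\rho/\omega),\qquad d\Sigma_\theta=\begin{pmatrix}0&\omega\,d\alpha\\\omega\,d\alpha&2\,d\omega/\omega\end{pmatrix}.$$
Since $\omega=o(|\rho|)$ and $1-\alpha^2\ge c$, we get, uniformly,
$$\|dS_\theta\|^2\sim\frac14\Big(\frac{\rho^2d\alpha^2}{1-\alpha^2}+\frac{d\rho^2}{\omega^2}+\frac{2\,d\omega^2}{\omega^2}\Big).\tag{16}$$

In local coordinates normalized for (16), the mean and covariance in this frame have bounded derivatives up to order two. By (12), so does $\theta\mapsto S_\theta$. Also $\mu(S_\theta S_{\theta'})=\int\sqrt{G_\theta G_{\theta'}}+o(1)$. Gaussian laws that are close in Hellinger distance have close means and covariances in the frozen frame. Hence parameters at least a fixed distance apart for (16) have correlation bounded away from one.

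Put $r=\rho/R$. The volume element of (16) is
$$R^{3/2}\,\frac{\sqrt2}{16}\,\frac{|r|^{1/2}\,d\alpha\,d\beta\,dr}{(1-\alpha^2)^{1/2}|\beta|^{1/2}}.$$
Up to a closed null set, the regular parameters in $\Theta$ converge to the regions
$$(\alpha,\beta)\in\mathcal C_i,\qquad 0<r\operatorname{sgn}\beta<\sqrt{2/(1+\alpha^2)}.$$
Their total volume is therefore asymptotic to $VR^{3/2}$, where $V=2^{5/4}I/24$.

**Step 5: extremes.** We use two facts about the centred Gaussian field on $\mathbb R^3$ with covariance $e^{-|t|^2/2}$ (Piterbarg, 1996). As $\nu\to\infty$, it exceeds $\nu$:

- on a fixed cube $Q$, with probability asymptotic to $\operatorname{vol}(Q)(2\pi)^{-2}\nu^2e^{-\nu^2/2}$;
- on a ball of radius $C/\nu$, with probability $O(\nu^{-1}e^{-\nu^2/2})$.

Take $\nu^2=T_n+2x$. The definition of $T_n$ gives
$$VR^{3/2}(2\pi)^{-2}\nu^2e^{-\nu^2/2}\to e^{-x}.$$

Fix $\epsilon>0$ and use the coordinates $(\alpha,r,\log(\omega/\sqrt R))$. Choose finitely many disjoint compact boxes inside the limit regions and off the null set. They should carry all but a fraction $\epsilon$ of the volume, and the coefficients of (16) should vary by a factor of at most $1+\epsilon$ on each. Fill them, up to a further fraction $\epsilon$, with cubes of a small fixed side for the frozen metric. Shrink each cube by the factor $1-\epsilon$.

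The regular parameters outside the cubes are covered by $C\epsilon\nu^3R^{3/2}$ balls of radius $1/\nu$. By Slepian's inequality, $\mathbb B(S_\theta)$ exceeds $\nu$ there with probability $O(\epsilon)$.

Let $M_Q=\sup_Q\mathbb B(S_\theta)$. On each cube, $\|S_\theta-S_{\theta'}\|$ is within a factor $1+O(\epsilon)$ of the frozen distance. Slepian's inequality, used in both directions, gives
$$\sum_Q\mathbb P(M_Q>\nu)=(1+O(\epsilon)+o(1))e^{-x}.$$
For distinct cubes, Borell's inequality applied to the sum of the two fields gives
$$\mathbb P(M_Q>\nu,\ M_{Q'}>\nu)\le R^{-3/2-c(\epsilon)}.$$

On $Q$, replace $S_\theta$ by its restriction to $B_Q=\bigcup_{\theta\in Q}B_\theta$. By Dudley's and Borell's inequalities, this changes the field by at most $1/R$, outside an event of probability $e^{-R}$. Truncated fields with disjoint supports are independent, and each $B_Q$ meets at most $L^C$ others. The Chen–Stein error terms (Arratia, Goldstein and Gordon, 1989) are therefore $O(L^CR^{-c(\epsilon)})$.

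Let $\epsilon\to0$ slowly. The points $((M_Q)_+^2-T_n)/2$ converge to a Poisson process with intensity $e^{-x}dx$. Its points, in decreasing order, are $-\log\Gamma_j$. The limit is independent of $\mathbb B|_{\mathcal T}$, because the sets $B_Q$ avoid $\{|z|\le\sqrt R\}$, where the functions in $\mathcal T$ concentrate.

The pairs of cubes with centres $z_\theta$ within $2R^{2/3}$ of each other form a vanishing fraction of all pairs. So w.h.p. the $k$ highest cubes are separated. Conversely, separated parameters never share a cube. Hence the last supremum in (15), minus $kT_n$, converges in law to $-2\sum_{j\le k}\log\Gamma_j$.

Finally, $kT_n/2\sim\frac32k\log R$. So (13) shows that w.h.p. $\lambda_n=\sup_{\rm good}\ell$. ∎
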